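# KL Annealing in Linear VAE: A Hard Phase, Permanent Posterior Collapse, and the Critical Warm-Up Length

Claude

*Autonomous unpublished manuscript*

## Abstract

KL annealing is the standard remedy for posterior collapse in variational autoencoders (VAEs). In the existing theory of the linear VAE, however, it changes only the speed of training. We prove that it can decide whether the model learns at all. We study one-pass stochastic gradient descent (SGD) in the high-dimensional linear VAE of Ichikawa and Hukushima, keeping the weight decay that their stability analysis sets to zero. Any positive weight decay makes the collapse transition discontinuous for small KL weight $\beta$ and creates a *hard phase*. There the global optimum is informative, yet constant-$\beta$ SGD with a small learning rate collapses forever from every uninformed initialization. In the absence of superfluous latent variables, annealed SGD reaches a near-optimum whenever the optimum is informative, in $O(N\log N)$ steps in dimension $N$. The warm-up that it needs has a sharp critical length, which we compute. In part of the hard phase, the usual linear and tanh schedules need $\Theta(N\log^2N)$ steps.

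## 1 INTRODUCTION

A VAE (Kingma and Welling, 2013) suffers from posterior collapse when its encoder ignores the input. Bowman et al. (2016) proposed to raise the weight of the KL term gradually from zero. The purpose is to change the outcome of training: two runs that end on the same objective should end at different models. In experiments this works only if the annealing is slow enough (He et al., 2019).

The theory of the linear VAE has not explained this. Without weight decay, the collapsed state is either a saddle or a global minimum (Wang and Ziyin, 2022), so there is no trap to avoid. Ichikawa and Hukushima (2023) derived the high-dimensional limit of SGD for this model and pointed out that annealing lacks a guarantee. They showed that annealing leaves the steady state unchanged, and they observed a speedup numerically.

Their objective contains a weight decay $\lambda$, but their stability analysis takes $\lambda=0$, and their limit theorem covers $O(N)$ steps. We take $\lambda>0$ and follow SGD for much longer. In this regime the schedule determines the final model.

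**Contributions.**

- **Landscape.** For every $\lambda>0$, the collapse transition is discontinuous exactly when $\beta$ is below an explicit value $\beta_c(\lambda)$. Collapse can then be a spurious local minimum (Theorem 5.1).
- **Failure without annealing.** In the resulting hard phase, constant-$\beta$ SGD converges to the collapsed state with probability tending to one. This holds for every latent dimension and every uninformed initialization (Theorem 5.2).
- **Success with annealing.** If the latent dimension is at most the number of generative factors, annealed SGD reaches a global near-optimum whenever the optimum is informative. It thus removes the entire hard phase (Theorem 5.3).
- **Critical length.** The outcome changes sharply at a warm-up length $N\log N/(2\tau g)$, where $\tau$ is the learning rate and $g$ is explicit. Linear and tanh schedules can need another factor of $\log N$ (Theorem 5.5).

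The successful and the failing run can share their data, initialization, learning rate and final objective. To our knowledge, this is the first proof of such a separation for KL annealing.

### 1.1 Preliminaries

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms, and $[x]_\pm=\max(\pm x,0)$. A scalar added to a matrix is a multiple of the identity. *With high probability* (w.h.p.) means with probability tending to one as $N\to\infty$, all other parameters being fixed. Positive constants $c,C$ never depend on $N$. They depend on the learning rate $\tau$ or the variance floor $\kappa$ only when a subscript says so.

## 2 BACKGROUND

### 2.1 Variational Autoencoders

Given an encoder $q(z|x)$, a decoder $p(x|z)$ and a prior $p(z)$, the $\beta$-VAE loss of a sample $x$ is (Higgins et al., 2017)
$$\mathbb E_{q}[-\log p(x|z)]+\beta D_{\rm KL}[q(z|x)\,\|\,p(z)].$$

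### 2.2 Posterior Collapse and KL Annealing

The posterior has collapsed if $q(z|x)=p(z)$ for all $x$. Fix a target weight $\beta>0$. A *schedule* is a deterministic sequence $\beta^t\in[0,\beta]$, which may depend on $N$; step $t$ of training uses the weight $\beta^t$. Common choices are the linear ramp $\beta\min(1,t/T)$ and the tanh ramp $\beta\tanh(t/T)$.

## 3 SETTING

We use the model of Ichikawa and Hukushima (2023), with their factors $N^{-1/2}$ absorbed into the weights.

**Generative Model for the Data.** The samples $x^t\in\mathbb R^N$ are independent with law $\mathcal N(0,\Sigma)$, where
$$\Sigma=\eta I_N+\rho W^*W^{*\top},\qquad \eta,\rho>0.$$
The matrix $W^*\in\mathbb R^{N\times M^*}$ has orthonormal columns. The signal eigenvalue of $\Sigma$ is $P=\rho+\eta$.

**Linear VAE Model.** The prior is $\mathcal N(0,I_M)$, the decoder is $\mathcal N(Wz,I_N)$, and the encoder is $\mathcal N(V^\top x,D)$ with $D$ diagonal. Put $Z=(W,V)\in\mathbb R^{N\times 2M}$, $X=(Z,D)$ and $Q=W^\top W$. With weight decay $\lambda>0$, and up to terms independent of $X$, the loss of a sample is
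$$r_\beta(X;x)=-x^\top WV^\top x+\tfrac12x^\top V(Q+\beta)V^\top x+\tfrac12\sum_{j=1}^M\big[D_jQ_{jj}+\beta(D_j-1-\log D_j)\big]+\tfrac\lambda2\|Z\|^2 .$$

**Training Algorithm.** One-pass SGD with step size $h=\tau/N$ is
$$Z^{t+1}=Z^t-h\nabla_Zr_{\beta^t}(X^t;x^t),\qquad D_j^{t+1}=\max\Big\{\kappa,\;D_j^t-\frac h2\Big(Q^t_{jj}+\beta^t-\frac{\beta^t}{D_j^t}\Big)\Big\}.\tag{1}$$
The floor $\kappa\in(0,1)$ is our only change to the algorithm. Without it, $D_j$ can become negative when $\beta^t=0$. For large $N$, the update preserves $\kappa\le D_j\le1$.

**Performance Metric.** Let $L_\beta=\mathbb E_x r_\beta$ and $L_\beta^*=\inf L_\beta$. We measure success by the excess loss $L_\beta-L_\beta^*$. The collapsed state is $X_{\rm c}=(0,I_M)$, and $L_\beta(X_{\rm c})=0$. We say that SGD *collapses permanently* if $X^t\to X_{\rm c}$ as $t\to\infty$ at fixed $N$.

## 4 MACROSCOPIC DYNAMICS OF VAE

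**Definition 4.1.** Besides $Q$, we use
$$E=V^\top V,\qquad H=V^\top\Sigma V,\qquad Y=(m,d)=W^{*\top}Z,\qquad Z_\perp=Z-W^*Y.$$
The macroscopic state is $\mathcal M=(Y^\top Y,Z_\perp^\top Z_\perp)$. The autoencoder loss, obtained by putting $\beta=0$ and $D=0$, is
$$A(Z)=-\operatorname{tr}(W^\top\Sigma V)+\tfrac12\operatorname{tr}(QH)+\tfrac\lambda2\|Z\|^2.$$
We write $A_\circ$ for the same function with $\Sigma$ replaced by $\eta I$.

Differentiation gives
$$-\nabla_ZL_\beta=W^*YJ_P+Z_\perp J_\eta,\qquad J_p=\begin{pmatrix}-(H+D+\lambda)&p\\ p&-p(Q+\beta)-\lambda\end{pmatrix}\preceq p-\lambda.\tag{2}$$
We write $J_p^t$ for this matrix at $(X^t,\beta^t)$.

The initialization is independent of the data and satisfies one of two assumptions. The second is a special case of the first.

- **(A.1)** *Uninformed initialization.* For some constant $R_0$, w.h.p. $\|Z^0\|\le R_0$, $\|Y^0\|\le N^{-1/2}\log N$, and $\kappa\le D_j^0\le1$.
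- **(A.2)** *Gaussian initialization.* The entries of $Z^0$ are independent $\mathcal N(0,\sigma^2/N)$ variables with $0<\sigma\le1$ fixed, and $D^0=\kappa I$.

Two estimates, proved in Supplementary Materials A, take us beyond $O(N)$ steps. Define the drift of a function $F$ at step $i$ by
$$\mathcal DF=-\langle\nabla_ZF,\nabla_ZL_{\beta^i}\rangle+h^{-1}\sum_j(D_j^{i+1}-D_j^i)\,\partial_{D_j}F .$$

**Lemma 4.2.** Assume (A.1). There are constants $R,C,\tau_0$ such that the following holds w.h.p. for every fixed $\tau\le\tau_0$, $\kappa$ and $K\ge2$, and any schedule. First, $\|Z^t\|\le R$ for $t\le N^K$. Second, if $F_i$ is $L_{\beta^i}$, $A$, $A_\circ$, $\|Z\|^2$ or an entry of $\mathcal M$, then for all $t<t'\le N^K$,
$$\Big|\sum_{i=t}^{t'-1}\big[F_i(X^{i+1})-F_i(X^i)-h\,\mathcal DF_i(X^i)\big]\Big|\le C\tau h(t'-t)+N^{-1/3}.\tag{3}$$

**Lemma 4.3.** In the same setting there is a continuous piecewise linear path $\hat Y(s)$, with $\hat Y(0)=Y^0$, that has the following property. For $z\ge1$, with probability at least $1-C/z^2-o(1)$, for all $t\le N^K$ and $ht<s<h(t+1)$,
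$$\frac{d\hat Y}{ds}=\hat YJ_P^t+\mathcal E(s),\qquad\|\hat Y(s)-Y^t\|+\|\mathcal E(s)\|\le Cz\sqrt h\,(1+s).\tag{4}$$
Consequently, w.h.p., uniformly for $t=O(N\log N)$,
$$\|Y^t\|\le N^{-1/2+o(1)}\exp\Big(h\sum_{i<t}[\lambda_{\max}(J_P^i)]_+\Big).\tag{5}$$

## 5 RESULTS

### 5.1 A Discontinuous Collapse Transition

For $p>0$ and $q\ge0$, let $b_p=\beta+\lambda/p$ and
$$f_\beta(p,q)=-\frac{pq}{q+b_p}+\beta\log\Big(1+\frac q\beta\Big)+\lambda q .$$
This is twice the best loss of one latent variable whose decoder column has squared norm $q$ and lies in an eigenspace of $\Sigma$ with eigenvalue $p$. Define
$$P_-=\min\{p:\partial_qf_\beta(p,q)\le0\text{ for some }q\ge0\},\qquad P_*=\inf\{p:\min_qf_\beta(p,q)<0\},$$
and let $P_+$ be the positive root of $p^2=(1+\lambda)(\beta p+\lambda)$.

**Theorem 5.1.**

1. The state $X_{\rm c}$ is a global minimum if and only if $P\le P_*$. It is a strict local minimum if $P<P_+$ and a saddle if $P>P_+$.
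2. We have $\max(\beta,\lambda)<P_-\le P_*\le P_+$. The three thresholds are distinct if
$$\beta<\beta_c(\lambda)=\frac1{1+\lambda}\sqrt{\frac{\lambda}{2(1+2\lambda)}},$$
and they coincide otherwise. As $\beta\to0$, $P_*\to\lambda$ and $P_+\to\sqrt{\lambda(1+\lambda)}$.
3. If $P>P_*$, then $f_\beta(P,\cdot)$ has a unique minimizer $q_\beta>0$. If also $M\le M^*$, the global minimizers of $L_\beta$ are
$$W=\sqrt{q_\beta}\,W^*O,\qquad V=\frac W{q_\beta+b_P},\qquad D=\frac\beta{\beta+q_\beta}I,\qquad O^\top O=I_M.$$

The proof is in Supplementary Materials B. Weight decay thus splits the single threshold $P=\beta$ of Ichikawa and Hukushima into three. We define the **hard phase** by
$$\eta<P_-,\qquad P_*<P<P_+ .$$
It is nonempty for every $\lambda>0$. For small $\beta$ and $\lambda$, the ratio $P_+/P_*$ approaches $\sqrt{1+1/\lambda}$ as $\beta\to0$ and is therefore large.

The condition $\eta<P_-$ is automatic when $\beta=\eta$. In that case the objective is proportional to the ordinary negative ELBO with the correct noise variance, plus weight decay. For example,
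$$\lambda=0.01,\qquad\beta=\eta=0.005,\qquad P=0.1$$
lies in the hard phase, because $P^2<\lambda(1+\lambda)$ and $f_\beta(P,\frac12)<-0.05$. Its signal-to-noise ratio is $\rho/\eta=19$.

### 5.2 Learning Dynamics without KL Annealing

A local minimum need not attract most initializations. In high dimension, this one attracts all uninformed ones.

**Theorem 5.2.** Assume (A.1) and the hard phase, with arbitrary $M$ and $M^*$. There is $\tau_0>0$ such that the following holds for all $\tau\le\tau_0$, all $\kappa$ and all $\varepsilon>0$. If
$$\beta^t=\beta\quad\text{for all }t\ge(1-\varepsilon)\frac{N\log N}{2\tau(P-\lambda)},$$
then SGD collapses permanently w.h.p. In particular, it does so for the constant schedule.

The proof, in Supplementary Materials C, describes a race. The overlap $Y$ needs order $N\log N$ steps to become macroscopic. Until then the model sees only noise, which drives it close to $X_{\rm c}$ in $O(N)$ steps. The gradient noise vanishes at $X_{\rm c}$, so further data do not help.

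### 5.3 Learning Dynamics with KL Annealing

Call a schedule *slow* if $\beta^0=0$ and $0\le\beta^{t+1}-\beta^t\le\kappa h$. Its *warm-up length* is
$$T_{\rm w}=\sup\Big\{t:h\sum_{i\le t}\beta^i\le\kappa\Big\}.$$
For example, the *delayed ramp* $\beta^t=\min\{\beta,\kappa h[t-T]_+\}$ is slow. It has $T_{\rm w}=T+O(N)$ and reaches $\beta$ after $T+O(N)$ steps.

For $P>\lambda$, put $\bar q=[1-\lambda/\eta]_+$ and
$$g=\tfrac12\Big(\sqrt{4P^2+\rho^2\bar q^2}-(P+\eta)\bar q\Big)-\lambda>0,\qquad T_c=\frac{N\log N}{2\tau g}.$$
If $\eta\le\lambda$, then $g=P-\lambda$.

**Theorem 5.3.** Assume (A.2), $M\le M^*$ and $P>P_*$. For every $\varepsilon\in(0,1)$ there is $\theta_0>0$ such that the following holds for all $\tau,\kappa\le\theta_0$, all $K\ge2$ and all large $N$. For every slow schedule with $T_{\rm w}\ge(1+\varepsilon)T_c$, with probability at least $1-\varepsilon$,
$$L_{\beta^t}(X^t)\le L^*_{\beta^t}+\varepsilon\qquad\text{for all }(1+\varepsilon)T_c\le t\le N^K .$$

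The proof is in Supplementary Materials D. The delayed ramp therefore solves the target problem in $(1+\varepsilon)T_c+O(N)$ steps. The condition $P>P_*$ covers every case in which collapse is suboptimal.

Equation (2) shows the mechanism. Near $Z=0$ and with $D$ scalar, the signal grows when $P^2>(\lambda+D)(\lambda+\beta^tP)$. The KL term pushes $D$ towards one at a speed proportional to $\beta^t$. The warm-up keeps $D$ small until the signal has been found.

**Remark 5.4.** If $M>M^*$ and $\eta\le\lambda<P$, the conclusion of Theorem 5.3 still holds for all $\beta\le\beta_0(\varepsilon)$; see Section D.4. The separation thus occurs for every latent dimension. Some condition on the initialization is unavoidable: if $P^2<\lambda(1+\lambda)$, $D^0=I$ and $\sigma$ is small, then Lemma C.1 gives $Z^t\to0$ w.h.p. under every schedule.

### 5.4 Critical Length of the Warm-Up

**Theorem 5.5.** Assume (A.2), $M\le M^*$ and the hard phase. Fix $\varepsilon\in(0,1)$, and let $\tau$ and $\kappa$ be sufficiently small.

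1. For the delayed ramp, the conclusion of Theorem 5.3 holds if $T\ge(1+\varepsilon)T_c$. If $T\le(1-\varepsilon)T_c$, then SGD collapses permanently w.h.p.
2. For the linear and tanh ramps, the conclusion of Theorem 5.3 holds if $T\ge C_{\tau,\kappa}N\log^2N$. If $\eta<\lambda$, $P^2<\lambda(1+\lambda)$ and $T=o(N\log^2N)$, then SGD collapses permanently w.h.p.

The proof is in Supplementary Materials E. When $\eta\le\lambda$, the time in Theorem 5.2 is $(1-\varepsilon)T_c$. The delayed ramp then has optimal length among all schedules, including the leading constant. The numerical example of Section 5.1 satisfies the extra conditions of part 2.

### 5.5 Related Work

**High-Dimensional SGD.** Lemma 4.2 uses the standard martingale method of Wang et al. (2018), which Ichikawa and Hukushima (2023) applied to VAEs. The $N\log N$ search time is familiar from Ben Arous et al. (2021). We borrow the term "hard phase" from statistical physics (Zdeborová and Krzakala, 2016). Here it refers to constant-$\beta$ SGD only, since PCA finds the signal easily.

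**Linear VAEs.** Lucas et al. (2019) and Wang and Ziyin (2022) describe the landscape without weight decay, and Surendran et al. (2024) give rates of convergence to stationarity. We use the description of critical points of regularized autoencoders by Kunin et al. (2019), and the balancing of layers (Du et al., 2018). Coexisting null and informative minima also occur in empirical variational Bayesian matrix factorization (Nakajima et al., 2013).

**Collapse and Annealing in Other Models.** Dai et al. (2020) construct collapsed local minima with nonlinear decoders. Li et al. (2025) and Doutsas and Figliuzzi (2026) compute local stability thresholds. Kalinin (2026) finds metastability in a model with prototype data. Fogliani et al. (2026) study annealing against mode collapse in variational inference, and Zhao et al. (2026) study autoencoder warm-up in a gradient-flow model of vector quantization.

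## 6 CONCLUSION

In a linear VAE with weight decay, KL annealing can turn permanent collapse into near-optimal learning, and the warm-up that it needs has a sharp critical length.

The analysis has three limitations. It is asymptotic in $N$ and needs a small, though dimension-independent, learning rate. The generative factors have equal strength. Finally, with superfluous latent variables, success is proved only for small $\beta$ and $\eta\le\lambda$.

## References

- Ben Arous, G., Gheissari, R., and Jagannath, A. (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 22.
- Bowman, S. R., Vilnis, L., Vinyals, O., Dai, A. M., Jozefowicz, R., and Bengio, S. (2016). Generating sentences from a continuous space. *CoNLL*.
- Dai, B., Wang, Z., and Wipf, D. (2020). The usual suspects? Reassessing blame for VAE posterior collapse. *ICML*.
- Doutsas, D. and Figliuzzi, B. (2026). Beyond Gaussian and Dirichlet β-VAEs: Critical thresholds for the local stability of posterior collapse. arXiv:2612.25602.
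- Du, S. S., Hu, W., and Lee, J. D. (2018). Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*.
- Fogliani, L., Loureiro, B., and Gabrié, M. (2026). Annealing in variational inference mitigates mode collapse: A theoretical study on Gaussian mixtures. arXiv:2602.12923.
- He, J., Spokoyny, D., Neubig, G., and Berg-Kirkpatrick, T. (2019). Lagging inference networks and posterior collapse in variational autoencoders. *ICLR*.
- Higgins, I. et al. (2017). β-VAE: Learning basic visual concepts with a constrained variational framework. *ICLR*.
- Ichikawa, Y. and Hukushima, K. (2023). Learning dynamics in linear VAE: Posterior collapse threshold, superfluous latent space pitfalls, and speedup with KL annealing. arXiv:2310.15440.
- Kalinin, S. V. (2026). The structure of variational autoencoder latent spaces and its consequences for representation and optimization. arXiv:2611.19972.
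- Kingma, D. P. and Welling, M. (2013). Auto-encoding variational Bayes. arXiv:1312.6114.
- Kunin, D., Bloom, J. M., Goeva, A., and Seed, C. (2019). Loss landscapes of regularized linear autoencoders. *ICML*.
- Li, Z., Zhang, F., Zhang, Z., and Chen, Y. (2025). Posterior collapse as a phase transition in variational autoencoders. arXiv:2510.01621.
- Lucas, J., Tucker, G., Grosse, R., and Norouzi, M. (2019). Don't blame the ELBO! A linear VAE perspective on posterior collapse. *NeurIPS*.
- Nakajima, S., Sugiyama, M., Babacan, S. D., and Tomioka, R. (2013). Global analytic solution of fully-observed variational Bayesian matrix factorization. *JMLR*, 14.
- Surendran, S., Godichon-Baggioni, A., and Le Corff, S. (2024). Theoretical convergence guarantees for variational autoencoders. arXiv:2410.16750.
- Wang, C., Eldar, Y. C., and Lu, Y. M. (2018). Subspace estimation from incomplete observations: A high-dimensional analysis. *IEEE J. Sel. Top. Signal Process.*, 12(6).
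- Wang, Z. and Ziyin, L. (2022). Posterior collapse of a linear latent variable model. *NeurIPS*.
- Zdeborová, L. and Krzakala, F. (2016). Statistical physics of inference: Thresholds and algorithms. *Advances in Physics*, 65(5).
- Zhao, X., Karagodin, N., Hassani, H., Hersek, S., Liang, P. P., and Polyanskiy, Y. (2026). Continuous first, discrete later: VQ-VAEs without dimensional collapse. arXiv:2605.06870.

---

# Supplementary Materials

## A PROOFS OF LEMMAS 4.2 AND 4.3

We use two elementary principles throughout.

**Compactness.** An orthogonal map fixing $W^*$ moves any $Z$ into a fixed $\Sigma$-invariant subspace of dimension $M^*+2M$. It preserves the losses, their gradient norms, $Y$ and $\mathcal M$. Compactness arguments on bounded sets therefore give constants independent of $N$.

**Barrier principle.** Let $e>0$. Suppose that, uniformly in $t<t'$,
$$F^{t'}-F^t\le h\sum_{i=t}^{t'-1}\mu^i+o(1),$$
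where $\mu^i$ is bounded above and $\mu^i\le0$ whenever $F^i\in[e,2e]$. Then once $F\le e$, it stays at most $2e$. To see this, apply the inequality between the first time that $F>2e$ and the last earlier time that $F\le e$.

*Proof of Lemma 4.2.* The gradient noise $\xi=\nabla_Zr_{\beta^t}-\nabla_ZL_{\beta^t}$ equals
$$\big(-(I-WV^\top)(xx^\top-\Sigma)V,\ \ (xx^\top-\Sigma)(V(Q+\beta^t)-W)\big).$$
Condition on a state with $\|Z\|\le R$. For any fixed matrix $G$ and any $n\geq1$, Gaussian moment bounds give
$$(\mathbb E|\langle G,\xi\rangle|^n)^{1/n}\le C_n\|G\|\|Z\|,\qquad(\mathbb E\|\xi\|^n)^{1/n}\le C_n\sqrt N\|Z\|.\tag{6}$$

Let $e=\max\{R_0^2,(MP+1)/(2\lambda)\}$ and $R^2=3e$. Stop the process when $\|Z\|>R$. Each $F_i$ is a polynomial of degree at most four in $Z$, with derivatives bounded independently of $N$ on the ball. By Taylor's formula, the summand in (3) is $-h\langle\nabla_ZF_i,\xi\rangle$ plus a remainder of size at most
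$$C(\|\Delta Z\|^2+\|\Delta Z\|^4)+C_\kappa h^2 .$$

By (6) and $h^2N=\tau h$, the summand has conditional mean at most $C\tau h$ in absolute value. Its centered part has $L^n$ norm $O(h)$. Burkholder's inequality bounds the $L^n$ norm of the largest centered partial sum over $N$ consecutive steps by $O(N^{-1/2})$. This sum exceeds $N^{-1/3}$ with probability $O(N^{-n/6})$. Take $n>6K$, use a union bound over starting times, and cut longer intervals into blocks of length $N$. This proves (3) up to the stopping time.

Since $WV^\top$ has rank at most $M$, Cauchy–Schwarz gives $\operatorname{tr}(W^\top\Sigma V)\le\sqrt{MP\operatorname{tr}(QH)}$. Hence
$$\mathcal D\|Z\|^2\le4\operatorname{tr}(W^\top\Sigma V)-4\operatorname{tr}(QH)-2\lambda\|Z\|^2\le MP-2\lambda\|Z\|^2 .$$
If $C\tau\le1$, the barrier principle gives $\|Z\|^2\le2e$, so the process is not stopped. ∎

*Proof of Lemma 4.3.* Let $\Xi^t=-h\sum_{i<t}W^{*\top}\xi^i$, stopped as above. By (6), $\mathbb E\|\Xi^t\|^2\le Ch^2t$. Apply Doob's inequality on the ranges $ht\le2^n$ and sum over $n\ge0$. With probability at least $1-C/z^2$, this gives $\|\Xi^t\|\le z\sqrt h(1+ht)$ for all $t$.

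Let $\hat Y$ interpolate the values $\hat Y(ht)=Y^t-\Xi^t$. By (2), its slope is $Y^tJ_P^t$, which proves (4). It follows that
$$\frac d{ds}\|\hat Y\|\le\lambda_{\max}(J_P^t)\|\hat Y\|+\|\mathcal E\|.$$
Taking $z=\log N$ gives (5). ∎

## B ANALYSIS OF THE LANDSCAPE

### B.1 Proof of Theorem 5.1

Write $Q=\sum_jq_jo_jo_j^\top$ with $o_j$ orthonormal. Let $a_j\in[0,1]$ be the fraction of $|Wo_j|^2$ that lies in the span of $W^*$; its value is arbitrary if $q_j=0$. For fixed $W$, the loss is strictly convex in $(V,D)$ and is minimized at
$$Vo_j=(q_j+\beta+\lambda\Sigma^{-1})^{-1}Wo_j,\qquad D_j=\frac\beta{\beta+Q_{jj}}.\tag{7}$$
Substituting,
$$2\min_{V,D}L_\beta=\sum_j\big[a_jf_\beta(P,q_j)+(1-a_j)f_\beta(\eta,q_j)\big]+\beta\log\frac{\prod_j(1+Q_{jj}/\beta)}{\det(1+Q/\beta)}.\tag{8}$$
The last term is nonnegative by Hadamard's inequality, and it vanishes for diagonal $Q$. For $q>0$, $f_\beta(p,q)$ is strictly decreasing in $p$. Thus $L_\beta^*<0$ if and only if $P>P_*$.

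At $X_{\rm c}$, the Hessian has blocks $-J_P$, $-J_\eta$ and $\beta/2$. There $-J_p$ is positive definite for $p<P_+$ and indefinite for $p>P_+$. This proves part 1.

Next,
$$\partial_qf_\beta=\lambda+\frac\beta{\beta+q}-\frac{\beta p+\lambda}{(q+b_p)^2}.$$
The function $\chi(q)=(q+b_p)^2\partial_qf_\beta$ is strictly convex, as one sees by expanding in powers of $q+\beta$. It has at most two zeros and tends to $+\infty$. Therefore, for $P>P_*$, the function $f_\beta(P,\cdot)$ has exactly one critical point with a negative value, and this is its minimizer. Part 3 now follows from (7) and (8).

The derivative $\partial_qf_\beta$ decreases strictly to $-\infty$ as $p$ increases. Its last term has absolute value $pb_p/(q+b_p)^2\le p/(q+b_p)$. This is less than $\beta/(\beta+q)$ if $p\le\beta$, and less than $\lambda$ if $p\le\lambda$. So for each $q$ there is a unique zero $p=\pi(q)>\max(\beta,\lambda)$. The function $\pi$ is continuous and tends to infinity. We have $P_-=\min\pi$ and $P_+=\pi(0)$, which gives the stated ordering.

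At $p=P_+$ we have $\chi(0)=0$, $b_p=P_+/(1+\lambda)$, and
$$\chi'(0)=2b_p(1+\lambda)-b_p^2/\beta.$$
Thus $\chi'(0)<0$ if and only if $P_+>2\beta(1+\lambda)^2$. Inserting the right side into the quadratic that defines $P_+$ shows that this is equivalent to $\beta<\beta_c$.

If $\chi'(0)\ge0$, convexity gives $\chi\ge0$, and so $P_-=P_+$. If $\chi'(0)<0$, then $f_\beta(P_+,q)<0$ for small $q>0$, and so $P_*<P_+$. In this case $f_\beta(P_-,q)/q$ extends to a positive continuous function on $[0,\infty]$. It remains positive for slightly larger $p$, and so $P_-<P_*$.

Finally, as $\beta\to0$, $f_\beta$ decreases locally uniformly to
$$f_0(p,q)=-\frac{pq}{q+\lambda/p}+\lambda q,$$
which takes negative values exactly when $p>\lambda$. Hence $P_*\to\lambda$. The limit of $P_+$ is immediate. ∎

### B.2 Critical Points

The first lemma and its proof are essentially due to Kunin et al. (2019). We include the proof because $\Sigma$ has repeated eigenvalues.

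**Lemma B.1.** The critical points of $A$ are
$$W=V=\sum_{j\le l}\sqrt{1-\lambda/p_j}\;u_jo_j^\top,\qquad0\le l\le M,$$
where the $u_j$ are orthonormal eigenvectors of $\Sigma$ with eigenvalues $p_j>\lambda$, and the $o_j\in\mathbb R^M$ are orthonormal. The critical values are $-\sum_j(p_j-\lambda)^2/(2p_j)$ and are finite in number. The same holds for $A_\circ$ with $\Sigma=\eta I$.

*Proof.* With $B=(I-WV^\top)\Sigma$, criticality means $BV=\lambda W$ and $B^\top W=\lambda V$. Then
$$B=B(I-VW^\top)+BVW^\top=(I-WV^\top)\Sigma(I-VW^\top)+\lambda WW^\top$$
is symmetric and positive semidefinite. Since $(B+\lambda)(V-W)=0$, we get $V=W$. Symmetry of $B$ now says that $WW^\top$ commutes with $\Sigma$. The equation $BW=\lambda W$ determines the nonzero singular values. The converse and the values follow by substitution. ∎

**Lemma B.2.** Let $M\le M^*$ and $P>P_*$. There is $e_0>0$ such that, for every $\beta'\in[0,\beta]$, no critical point of $L_{\beta'}$ has excess loss in $(0,e_0]$. For $\beta'=0$, the statement refers to $A$.

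*Proof.* Lemma B.1 covers $A$. Suppose that there are critical points $X_n$ of $L_{\beta_n}$, with $\beta_n>0$ and $\beta_n\to\beta'$, whose excess losses are positive and tend to zero.

Since $f_{\beta'}\le f_\beta$, the function $f_{\beta'}(P,\cdot)$ has a negative minimum, attained at a unique $q>0$. By (8), $q_j\to q$ and $a_j\to1$ for all $j$. Using (7) and $\partial_qf_{\beta'}(P,q)=0$, we obtain
$$J_\eta\to\begin{pmatrix}-P/(q+b_P)&\eta\\ \eta&-\eta(q+b_\eta)\end{pmatrix}\otimes I_M ,$$
with $b_p$ evaluated at $\beta'$. This limit is invertible because $P>\eta$ and $b_\eta>b_P$. Hence $Z_\perp J_\eta=0$ forces $Z_\perp=0$ for large $n$.

Now evaluate $b_P$ at $\beta_n$. We have $V=W(Q+b_P)^{-1}$, and $W$ has full column rank. The equation $\nabla_WL_{\beta_n}=0$ becomes
$$Pb_P(Q+b_P)^{-2}=D+\lambda.$$
So $Q$ is diagonal, and each $Q_{jj}$ is a critical point of $f_{\beta_n}(P,\cdot)$ with a negative value. Then $Q=q_{\beta_n}I$, and $X_n$ is a global minimizer. This is a contradiction. ∎

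## C PROOF OF THEOREM 5.2

From (1) and $D_j\le1$ we have
$$0\le1-D_j^{t+1}\le(1-h\beta^t/2)(1-D_j^t)+hQ^t_{jj}/2.\tag{9}$$

**Lemma C.1.** Let $\beta_1\in[0,\beta]$ satisfy $P^2<(1+\lambda)(\beta_1P+\lambda)$. There is $\alpha\in(0,\frac12)$ such that the following holds for small $\tau$. Start SGD at any point of
$$\mathcal U=\{\|Z\|<\alpha/2,\ \ 1-\alpha<D_j\le1\text{ for all }j\},$$
and let $\beta^t\in[\beta_1,\beta]$. Then w.h.p., uniformly in the starting point, $Z^t\to0$. If also $\beta^t\to\beta$, then $X^t\to X_{\rm c}$ on this event.

*Proof.* The assumed inequality also holds with $\eta$ in place of $P$. By (2), we can choose $\alpha$ such that $J_P,J_\eta\preceq-\alpha$ whenever $D\succeq1-2\alpha$. Stop the process when this condition fails or $\|Z\|>1$.

Write $\|Z^{t+1}\|^2=(1+\zeta)\|Z^t\|^2$. By (6), conditionally on the past,
$$\mathbb E\zeta\le-2\alpha h+C\tau h\le-\tfrac32\alpha h,\qquad\mathbb E|\zeta|^n\le C_nh^n.$$
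For each fixed integer $n$ and large $N$, this gives $\mathbb E(1+\zeta)^n\le e^{-n\alpha h}$. The stopped process $(e^{\alpha ht}\|Z^t\|^2)^n$ is thus a nonnegative supermartingale. By the maximal inequality, with probability at least $1-2^{-n}$,
$$\|Z^t\|^2\le\tfrac12\alpha^2e^{-\alpha ht}$$
up to and including the stopping time.

On this event, (9) shows that $1-D_j$ increases by at most $\alpha/2$ in total. The process is therefore never stopped, and $Z^t\to0$. If $\beta^t\to\beta$, then (9) also gives $D^t\to I$. Since $n$ is arbitrary, the lemma follows. ∎

**Lemma C.2.** Assume (A.1) and the hard phase, and let $\tau$ be small. Suppose that $\beta^t=\beta$ for $t\ge t_0$, where $t_0=O(N\log N)$, and that $Y^{t_0}\to0$ in probability. Then SGD collapses permanently w.h.p.

*Proof.* Upward moves of $D_j$ are never clipped. Hence $\mathcal DL_\beta\le-\mathcal G$, where
$$\mathcal G=\|\nabla_ZL_\beta\|^2+\sum_j[\partial_{D_j}L_\beta]_-^2 .\tag{10}$$

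Suppose that $Y=0$, $D\preceq1$ and $\mathcal G=0$. Then $V=W(Q+b_\eta)^{-1}$ and $D_j\ge\beta/(\beta+Q_{jj})$. Jensen's inequality for the concave function $q/(\beta+q)$ gives
$$\operatorname{tr}(QD)\ge\sum_j\frac{\beta Q_{jj}}{\beta+Q_{jj}}\ge\sum_j\frac{\beta q_j}{\beta+q_j},$$
where the $q_j$ are the eigenvalues of $Q$. Therefore
$$0=\langle W,\nabla_WL_\beta\rangle\ge\sum_jq_j\,\partial_qf_\beta(\eta,q_j).$$
Since $\eta<P_-$, all these derivatives are positive. So $Z=0$, and then $D=I$.

Take $\mathcal U$ from Lemma C.1 with $\beta_1=\beta$. Note that $\mathcal G\to\infty$ as any $D_j\to0$. By compactness, there are $c,\delta>0$, independent of $\kappa$, such that $\mathcal G\ge c$ outside $\mathcal U$ whenever $\|Z\|\le R$ and $\|Y\|\le\delta$.

By (4), for each fixed $S$, w.h.p. $\|Y^t\|\le\delta$ for $t_0\le t\le t_0+S/h$. Take $\tau$ so small that $C\tau\le c/2$. If $X^t$ avoided $\mathcal U$ on this interval, (3) would force $L_\beta$ to fall by at least $cS/2-o(1)$. This is impossible for large $S$, because $|L_\beta|\le C_\kappa$ along the trajectory. Apply Lemma C.1 at the entrance time. ∎

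*Proof of Theorem 5.2.* Let $t_0$ be the time in the statement, rounded up; we may assume $\varepsilon<1$. By (2) and (5), w.h.p. $\|Y^{t_0}\|\le N^{-\varepsilon/2+o(1)}$. Apply Lemma C.2. ∎

## D PROOF OF THEOREM 5.3

In Sections D.1–D.3 we assume only (A.2), $P>\lambda$ and a slow schedule, and we consider times $t\le\min(T_{\rm w},2T_c)$. Put
$$k=\min(M,M^*),\qquad\theta=\tau+\sqrt\kappa.$$
We choose $\theta$ small after all other constants, and then take $N$ large.

During the warm-up, $\beta^t\le2\kappa$. Otherwise slowness would force $\beta^i>\kappa$ throughout the preceding $1/h$ steps, contradicting $t\le T_{\rm w}$. Also, (1) gives $(D_j^{t+1})^2\le(D_j^t)^2+2h\beta^t$, so $D_j^t\le\sqrt{3\kappa}$. Consequently,
$$\nabla_ZL_{\beta^t}=\nabla A+O(\theta).$$

Under the flow $\dot Z=-\nabla A$, each component $G_p$ of $\mathcal M$ solves $\dot G_p=G_pJ_p+J_pG_p$, with $D=0$ and $\beta=0$ in $J_p$. This is a closed polynomial system. By (3) and Gronwall's inequality we obtain the following *tracking property*: w.h.p., over any $S/h$ consecutive steps, $\mathcal M^t$ stays within $C_S\theta$ of the flow started from the same state.

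### D.1 A Bound on the Weights

**Lemma D.1.** For small $\theta$, w.h.p. $0\preceq H+PQ\preceq\frac72P$ throughout the warm-up.

*Proof.* Let $\mathcal K_\delta$ be the set on which
$$\|Q-E\|\le\delta,\qquad\|W_\perp\|_{\rm op}^2\le1.1,\qquad\|V_\perp\|_{\rm op}^2\le1.1,\qquad\|Q\|_{\rm op}\le1.7 .$$
The flow is $\dot W=BV-\lambda W$, $\dot V=B^\top W-\lambda V$, with $B$ as in Lemma B.1. Hence $\frac d{ds}(Q-E)=-2\lambda(Q-E)$. First start the flow in $\mathcal K_0$, so that $Q=E$ at all times.

For a unit vector $u\perp W^*$, put $w=W^\top u$ and $v=V^\top u$. Then
$$\dot w=\eta v-(H+\lambda)w,\qquad\dot v=\eta w-(\eta Q+\lambda)v.$$
Here $H\succeq\eta Q\succeq\eta ww^\top$ and $Q=E\succeq vv^\top$. Thus $a=\max(\|W_\perp\|_{\rm op},\|V_\perp\|_{\rm op})$ has upper derivative at most $\eta(a-a^3)-\lambda a$. This is negative for $a\ge1$.

Next, let $q$ be the top eigenvalue of $Q$, with unit eigenvector $o$. Then $|Wo|^2=|Vo|^2=q$, and $\nu=|W^{*\top}Vo|$ satisfies $\nu^2\ge q-1.1$. We have
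$$\tfrac12o^\top\dot Qo=(Wo)^\top\Sigma Vo-q\,(Vo)^\top\Sigma Vo-\lambda q\le\eta(q-q^2)+\rho(\sqrt q\,\nu-q\nu^2)-\lambda q .$$
Near $q=1.7$ this is negative, because $q\nu^2>1$.

So the flow preserves $\mathcal K_0$, and the three operator-norm inequalities are strict at time one. By compactness and the contraction of $Q-E$, there is a small fixed $\delta$ with two properties. The time-one map sends $\mathcal K_\delta$ into its interior with a uniform margin, and $\|Q+E\|_{\rm op}\le3.45$ in between.

The initialization lies in $\mathcal K_\delta$ w.h.p. Tracking over successive unit intervals gives $\|Q+E\|_{\rm op}\le3.5$ for SGD. Finally, $H\preceq PE$. ∎

### D.2 The Search Phase

Define
$$J(q)=\begin{pmatrix}-\lambda-\eta q&P\\ P&-\lambda-Pq\end{pmatrix},\qquad c_0=P-\lambda-\tfrac12(P+\eta)\bar q .$$
Since $\bar q<1-\lambda/P$, we have $c_0>0$. The top eigenvalue of $J(\bar q)$ is $g\ge c_0$, and its unit eigenvector $e_+$ has positive entries. The other eigenvalue is negative, with unit eigenvector $e_-$. Fix $\varepsilon_1\in(0,\frac18)$ and put
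$$s_1=(1-\varepsilon_1)\frac{\log N}{2g}.$$

**Lemma D.2.** For $0<\delta\le g\varepsilon_1$ there is $S$ such that, for small $\theta$, the following holds w.h.p. For $ht\le\min(s_1,hT_{\rm w})$ we have $\|Y^t\|\le N^{-\varepsilon_1^2/3}$. If also $ht\ge S$, then $\|J_P^t-J(\bar q)\otimes I\|_{\rm op}\le\delta$.

*Proof.* In probability, $\mathcal M^0\to(0,\sigma^2I_{2M})$. The flow from this state has
$$Y=0,\qquad Q=E=q(s)I,\qquad W^\top V=(p_+-p_-)I,$$
where $q=p_++p_-$ and
$$\dot p_\pm=2(\pm\eta-\lambda-\eta q)p_\pm,\qquad p_\pm(0)=\sigma^2/2 .$$
Hence $p_-\to0$ and $p_+\to\bar q$. By Lemma B.1, the minimizers of $A_\circ$ are exactly the points with $W=V$ and $Q=\bar qI$. For any small $e>0$, tracking therefore gives $A_\circ-\min A_\circ\le e$ at a fixed time $S$.

The function $A_\circ$ has finitely many critical values. So $\|\nabla A_\circ\|$ is bounded below on the set where its excess lies in $[e,2e]$. Moreover,
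$$\mathcal DA_\circ=-\|\nabla A_\circ\|^2+O(\theta+\|Y\|).$$
The barrier principle keeps the excess at most $2e$ as long as $\|Y\|\le N^{-\varepsilon_1^2/3}$. For small $e$, this gives the bound on $J_P^t$.

At a first violation of the bound on $Y$, (5) would give
$$\|Y\|\le N^{-1/2+o(1)}e^{PS+(g+\delta)s_1}\le N^{-\varepsilon_1^2/2+o(1)},$$
which is a contradiction. ∎

We must show that *all* $k$ signal directions are learned. Write $\hat Y=(\hat m,\hat d)$, and let $\gamma(s)$ be the $k$-th largest eigenvalue of
$$\Gamma=\tfrac12(\hat m\hat d^\top+\hat d\hat m^\top).$$

**Lemma D.3.** Let $hT_{\rm w}\ge s_1$. For small $\theta$, with probability at least $1-\varepsilon/2$, we have $\gamma(s_1)\ge N^{-2\varepsilon_1}$.

*Proof.* For a unit vector $u\in\mathbb R^{M^*}$, let $y=u^\top\hat Y$ and $y_\pm=y(e_\pm\otimes I)$. Since $e_+$ has positive entries, there is $\omega\in(0,1)$ such that
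$$|y_-|\le\omega|y_+|\quad\Longrightarrow\quad u^\top\Gamma u\ge c|y_+|^2.$$
Choose $\delta$ with $3\delta<g\varepsilon_1$ and $3\delta<\omega(g-3\delta)$. We use (4) with $z=\tau^{-1/4}$, so that $\|\mathcal E\|\le C\tau^{1/4}N^{-1/2}(1+s)$.

Let $\Phi$ solve $\dot\Phi=\Phi J(q(s))$ with $\Phi(0)=I_2$. Its rows have positive entries for $s>0$. In each row, the ratio $\varphi$ of the second entry to the first satisfies
$$\dot\varphi=P(1-\varphi^2)-\rho q(s)\varphi.$$
Since $q(s)\to\bar q$, both rows converge in direction to $e_+$. Hence $|\Phi(S)e_-|/|\Phi(S)e_+|\to0$ as $S\to\infty$.

For fixed $S$, tracking and (4) give
$$\sqrt N\,\big\|\hat Y(S)-Y^0(\Phi(S)\otimes I)\big\|\le C_S\big(\theta\sqrt N\|Y^0\|+\tau^{1/4}\big).$$
Each of the two $M^*\times M$ matrices $\sqrt NY^0(\Phi(S)e_\pm\otimes I)$ has independent $\mathcal N(0,\sigma^2|\Phi(S)e_\pm|^2)$ entries. A nondegenerate Gaussian matrix of this size has rank $k$ almost surely.

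Now take $S$ large, at least as large as in Lemma D.2, then $c_1$ small, and then $\theta$ small. With probability at least $1-\varepsilon/2$, the preceding estimates hold and there is a $k$-dimensional subspace whose unit vectors satisfy
$$|y_-|<\omega|y_+|,\qquad|y_+|>c_1N^{-1/2}e^{(g-3\delta)(s-S)}\tag{11}$$
at $s=S$.

While (11) holds, $\|\mathcal E\|\le\delta|y_+|$ for small $\tau$. By (4) and Lemma D.2,
$$\frac d{ds}|y_+|\ge(g-3\delta)|y_+|,\qquad\frac d{ds}|y_-|\le3\delta|y_+|\le\omega\frac d{ds}|y_+| .$$
Thus (11) persists until $s_1$. The Courant–Fischer theorem gives
$$\gamma(s_1)\ge cN^{-1}e^{2(g-3\delta)s_1}\ge N^{-2\varepsilon_1}.\qquad∎$$

### D.3 Passing the Saddles

Call a critical point of $A$ *good* if $k$ of its eigenvalues $p_j$ in Lemma B.1 equal $P$. Call it *bad* otherwise.

**Lemma D.4.** Let $T_{\rm w}\ge(1+\varepsilon)T_c$ and $\delta>0$. For small $\theta$, with probability at least $1-\varepsilon/2-o(1)$, the iterate $Z^t$ comes within $\delta$ of a good critical point before time $(1+\varepsilon)T_c$.

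*Proof.* We may decrease $\delta$. Choose $\varepsilon_1$ with $5\varepsilon_1/c_0<\varepsilon/(2g)$, and work on the event of Lemma D.3. Consider $s\ge s_1$ for as long as $\gamma\ge N^{-1/2}$ and no good point has come within distance $\delta$.

The path $\Gamma$ is piecewise polynomial. So, for almost every $s$, $\dot\gamma=u^\top\dot\Gamma u$ for some unit vector $u$ with $\Gamma u=\gamma u$. Put
$$w=\hat m^\top u,\qquad v=\hat d^\top u,\qquad|y|^2=|w|^2+|v|^2.$$
Then $\gamma=w\cdot v\le|y|^2/2$, and therefore $\|\mathcal E\|=o(|y|)$. Let $\Lambda=H+PQ$. Since $\Lambda\succeq0$, we have $w^\top\Lambda v\le\frac14(w+v)^\top\Lambda(w+v)$. Equation (4) then gives
$$\dot\gamma\ge P|y|^2-\tfrac14(w+v)^\top\Lambda(w+v)-2\lambda\gamma-C\theta|y|^2 .\tag{12}$$

*At all times.* By Lemma D.1 and $|w+v|^2=|y|^2+2\gamma$,
$$\dot\gamma\ge(P/8-C\theta)|y|^2-(7P/4+2\lambda)\gamma\ge-4P\gamma .\tag{13}$$

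*Within $\delta$ of a bad point $(\bar W,\bar W)$.* Let $\Pi$ project onto the span of those $o_j$ for which $p_j=P$. The matrix $\bar m=W^{*\top}\bar W$ has rank less than $k$, and $\bar m^\top\bar m=(1-\lambda/P)\Pi$.

Both $\hat m$ and $\hat d$ equal $\bar m+O(\delta)$. Thus $\gamma\le C\delta$ by Weyl's inequality, and
$$|y|^2=|w-v|^2+2\gamma\le C\delta.$$
The eigenvector equation reads $\hat mv+\hat dw=2\gamma u$. It gives
$$|\Pi(w+v)|\le C(\gamma+\delta|y|)\le C\sqrt\delta\,|y| .$$
By Lemma B.1, $\Lambda\preceq(P+\eta)\bar q+2P\Pi+C\delta$. Substituting in (12),
$$\dot\gamma\ge(c_0-C\delta-C\theta)|y|^2\ge c_0\gamma .\tag{14}$$

*Away from all critical points.* At distance at least $\delta$ from the critical set, $\|\nabla A\|\ge c_\delta$ by compactness. Also, $\mathcal DA=-\|\nabla A\|^2+O(\theta)$, and $A$ is bounded. By (3), such times occupy at most $C_\delta(1+\theta\ell)$ of any interval $[s_1,s_1+\ell]$.

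Combining this with (13) and (14), for small $\theta$,
$$\log\gamma(s_1+\ell)\ge-2\varepsilon_1\log N+\tfrac12c_0\ell-C_\delta .$$
Since $\varepsilon_1<1/8$, the condition $\gamma\ge N^{-1/2}$ never fails. Since $\gamma$ is bounded, a good point must come within $\delta$ at some $\ell\le5\varepsilon_1\log N/c_0$. By the choice of $\varepsilon_1$, this happens before time $(1+\varepsilon)T_c$. ∎

### D.4 Raising the KL Weight

*Proof of Theorem 5.3.* Choose $e>0$ with $2e\le\min(\varepsilon,e_0)$, where $e_0$ comes from Lemma B.2. For $\beta'\in[0,\beta]$, define $\mathcal G$ by (10) with weight $\beta'$, and let
$$\mathcal G_\kappa=\mathcal G+\sum_j\mathbf 1\{D_j\ge2\kappa\}\,[\partial_{D_j}L_{\beta'}]_+^2 .$$
For large $N$, no clipping occurs when $D_j\ge2\kappa$. So $\mathcal DL_{\beta^t}\le-\mathcal G_\kappa$, with $\beta'=\beta^t$.

We claim that there is $c>0$ such that, for all small $\kappa$ and all $\beta'\in[0,\beta]$,
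$$\|Z\|\le R,\quad\kappa\le D_j\le1,\quad L_{\beta'}-L_{\beta'}^*\in[e,2e]\quad\Longrightarrow\quad\mathcal G_\kappa\ge c.\tag{15}$$
Otherwise there are $\kappa_n\to0$, $\beta_n\to\beta'$ and $X_n\to(Z,D)$ that satisfy the left side, with $\mathcal G_{\kappa_n}\to0$. The terms $[\partial_{D_j}L]_-$ show that $\beta_n/D_{j,n}$ is bounded.

- If $\beta'>0$, the $D_{j,n}$ stay away from zero. The limit is then a critical point of $L_{\beta'}$.
- If $\beta'=0$, then $\beta_n\log D_{j,n}\to0$. For each $j$, either $D_j=0$, or $\partial_{D_j}L\to0$ and hence $Q_{jj}=0$. So $WD=0$. It follows that $\nabla A(Z)=0$ and $L_{\beta_n}(X_n)\to A(Z)$.

By (8), $L_{\beta'}^*$ is continuous on $[0,\beta]$, with $L_0^*=\min A$. In both cases we obtain a critical point with excess loss in $[e,2e]$. This contradicts Lemma B.2 and proves (15).

Let $F^t=L_{\beta^t}(X^t)-L^*_{\beta^t}$. Good critical points minimize $A$, because $M\le M^*$. Also, $L_{\beta^t}^*\ge\min A$. At the time given by Lemma D.4, we therefore have
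$$F^t\le C\big(\delta+\sqrt\kappa+\kappa\log(1/\kappa)\big)\le e$$
for small $\delta$ and $\kappa$.

The change from $\beta^t$ to $\beta^{t+1}$ raises the loss by at most $Ch\kappa\log(1/\kappa)$, and it does not lower $L^*$. By (3),
$$F^{t'}-F^t\le h\sum_{i=t}^{t'-1}\big(-\mathcal G_\kappa(X^i)+C\tau+C\kappa\log(1/\kappa)\big)+o(1).$$
For small $\tau$ and $\kappa$, (15) and the barrier principle give $F^t\le2e\le\varepsilon$ until time $N^K$. ∎

*Proof of the extension in Remark 5.4.* If $\eta\le\lambda$, good critical points minimize $A$ for every $M$. Choose $2e\le\varepsilon$ smaller than the gap between the two lowest critical values of $A$. In the proof of (15), let the target weight also tend to zero. Only the case $\beta'=0$ arises, and Lemma B.1 excludes it. So (15) holds for all small $\beta$ and $\kappa$, and the rest of the proof is unchanged. ∎

## E PROOF OF THEOREM 5.5

**Part 1.** Success follows from Theorem 5.3. Suppose that $T\le(1-\varepsilon)T_c$. Lemma D.2, with $\varepsilon_1<\varepsilon$, gives $\|Y^T\|\le N^{-c}$ w.h.p. The ramp takes $O(N)$ further steps, so $Y$ is still $o(1)$ at its end, by (4). Lemma C.2 gives permanent collapse.

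**Part 2.** Both ramps have increments between $0$ and $\beta/T$. Hence
$$h\sum_{t\le2T_c}\beta^t\le C_\tau\frac{N\log^2N}T.$$
For $T\ge C_{\tau,\kappa}N\log^2N$, they are slow and satisfy the hypothesis of Theorem 5.3.

Now let $\eta<\lambda$, $P^2<\lambda(1+\lambda)$ and $T=o(N\log^2N)$. Put $t_1=\lfloor\log N/(4Ph)\rfloor$. By Lemma 4.2 and (5), w.h.p. $\|Z\|\le R$ and $\|Y\|\le N^{-1/5}$ up to time $t_1$. While these bounds hold, (2) and (6) give
$$\mathbb E\big[\|Z^{t+1}\|^2\,\big|\,X^t\big]\le\big(1-2h(\lambda-\eta)+C\tau h\big)\|Z^t\|^2+2h\rho N^{-2/5}.$$

Iterate this inequality, killing the process when either bound fails. For small $\tau$, the killed process satisfies $\mathbb E\|Z^t\|^2\le N^{-c}$ for $t_1/2\le t\le t_1$. Hence
$$\|Z^{t_1}\|^2+h\sum_{t_1/2\le t<t_1}\|Z^t\|^2\to0\quad\text{in probability}.$$
On the same interval,
$$h\sum_{t_1/2\le t<t_1}\beta^t\ge c\log N\cdot\min\{1,N\log N/T\}\to\infty .$$

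By (9), $D^{t_1}\to I$ in probability. Thus, w.h.p., $X^{t_1}$ lies in the set $\mathcal U$ of Lemma C.1 with $\beta_1=0$. That lemma gives permanent collapse. ∎
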